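# The Cost of Discrete Contracts in Screening with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal buys up to $b$ units from an agent with a privately known constant marginal cost. Her valuation is concave, marginal costs and values lie in $[0,H]$ for a positive integer $H$, and quantities and transfers must be integers. We determine how much she loses relative to continuous contracts. Over all such valuations and all type distributions, the largest loss has exact order $H+b^{1/5}H^{3/5}$, whether the agent breaks ties for her or against her. For $H\le\sqrt b$ and large $b$, the largest value of the equilibrium tie-breaking convention has the same order. In a smooth problem with increasing virtual costs, the loss is instead asymptotic to $\kappa I(H/b)^{1/3}$ as $b/H\to\infty$. Here $I$ is an explicit integral of the primitives and $\kappa$ is a universal constant. Optimal menus then use on the order of $b^{2/3}H^{1/3}$ contracts, a vanishing share of the available quantities.

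## 1. Introduction

We study procurement by a principal (she) who does not know the marginal cost of an agent (he), in the tradition of Mussa and Rosen (1978) and Baron and Myerson (1982). That theory allows any real quantity and any real payment. Actual contracts are written in whole units of a good and whole units of money, which we call dollars. How good an approximation is the theory?

Francetich and Schipper (2025) raise this question together with a second one. Standard analysis lets an indifferent agent choose as the principal wishes. If she cannot count on that convention, she must make incentives strict, and on a grid this takes extra dollars that accumulate from type to type. They solve the problem for costs $i-1/\gamma$, where $i=1,\dots,m$ and $\gamma>b$. For finite $\gamma$, such costs round up to integer costs at every feasible quantity, and strictness comes at no charge. For other costs, the rounding error depends on the differences between quantities, so the problem cannot be solved type by type.

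We allow arbitrary costs and obtain three findings. To describe them, let marginal costs and values lie between zero and one dollar, and let the valuation be concave. Profit is then at most $b$.

The first finding concerns the worst case. Whatever the type distribution, some discrete menu earns within $O(b^{1/5})$ dollars of the continuous optimum against every best response of the agent. No log-concavity or smoothness is needed. The exponent cannot be lowered, even with finitely many types, a quadratic valuation, and favorable tie-breaking.

The second concerns the tie-breaking convention. It is never worth more than $O(b^{1/5})$ dollars, and it can be worth that much. In particular, every rationalizable menu is nearly optimal in the continuous model, as evaluated under the belief that justifies it.

The third concerns smooth problems with increasing virtual costs. There the loss is asymptotic to a constant times $b^{-1/3}$, so it eventually falls below a single dollar. We determine how the constant depends on the primitives. The menus nevertheless look quite different from continuous ones. They use only $\Theta(b^{2/3})$ of the $b$ quantities, although the principal pays nothing for adding contracts.

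Behind these results is the fact that a discrete menu is a concave polygonal line with integer vertices. Its marginal prices are fractions, and a price with reduced denominator $r$ can only be applied to a multiple of $r$ units. Precise prices therefore require coarse quantities. The exponent $1/5$ comes from balancing two losses. Pooling types into $n$ contracts costs about $b/n^2$. Rounding those contracts costs only about $\sqrt n$, rather than $n$, when quantities are adjusted along with transfers.

Two lines of work supply the closest earlier bounds. The first discounts prices before rounding them, an argument usually credited to Nisan (Balcan, Blum, Hartline, and Mansour, 2005; Babaioff, Gonczarowski, and Nisan, 2017; see also Madarász and Prat, 2017). It applies very generally and gives $O(b^{1/2})$ here. The second shows that limiting a menu to $n$ freely chosen contracts costs a share of order $1/n^2$ (Wilson, 1989, 1993; Bergemann, Yeh, and Zhang, 2021). Adding one dollar per contract to that estimate gives $O(b^{1/3})$. We know of no earlier sharp rate for screening on a grid of both quantities and transfers.

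We borrow several tools. Pricing each unit separately is the demand-profile method of Goldman, Leland, and Sibley (1984) and Wilson (1993). The upper bound on the number of contracts is Jarník's (1926) count for convex lattice polygons, and related exponents govern integer hulls (Bárány and Larman, 1998). Our asymptotic formula has the form familiar from quantization theory (Zador, 1982). Its proof uses the equidistribution of closed horocycles (Sarnak, 1981; Strömbergsson, 2004), a known route to the statistics of fractions (Athreya and Cheung, 2014).

Section 2 sets up the model, and Section 3 describes menus by their marginal prices. Section 4 treats arbitrary beliefs and Section 5 smooth ones. Section 6 compares the two cases and shows that linearity of costs cannot be dropped. Appendix A records facts about rational approximation. Appendix B proves the limit used in Section 5.

## 2. Model

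Fix positive integers $b$ and $H$. A *contract* is a pair $(q,t)\in[0,b]\times\mathbb R$. It gives the principal $v(q)-t$ and gives an agent of type $\theta$ the payoff $t-\theta q$. The principal's belief is an arbitrary distribution of $\theta$ on $[0,H]$. Write $F(s)=\Pr(\theta\le s)$ and $F^-(s)=\Pr(\theta<s)$. We maintain the following throughout.

**Assumption 1.** The function $v:[0,b]\to\mathbb R$ is concave, nondecreasing, and $H$-Lipschitz, with $v(0)=0$.

A *menu* $M$ is a compact set of contracts that includes the outside option $(0,0)$. It is *discrete* if $M\subset\mathbb Z^2$. Each type selects one of his best contracts in $M$. Let $\pi^+(M)$ be expected profit when ties are broken in the principal's favor, and $\pi^-(M)$ expected profit when they are broken against her. Define
$$
\Pi^c=\sup_M\pi^+(M),\qquad \Pi^+=\max_{M\text{ discrete}}\pi^+(M),\qquad \Pi^-=\max_{M\text{ discrete}}\pi^-(M).
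$$
Thus $\Pi^c$ is the continuous benchmark, $\Pi^+$ is equilibrium profit on the grid under the usual convention, and $\Pi^-$ is what the agent's rationality alone guarantees. Clearly $0\le\Pi^-\le\Pi^+\le\Pi^c$.

Unlike Francetich and Schipper, we do not cap transfers at $b$. The game can still be made finite. A negative transfer is never chosen, and offering a transfer above $2bH$ makes profit negative. So transfers may be confined to $\{0,\dots,2bH\}$, and the two maxima exist.

The letters $c$ and $C$ denote positive constants that may change from line to line. In Section 4 they are absolute.

## 3. Menus and Tariffs

Consider a unit that the principal values at $w\in[0,H]$. Define
$$
\Phi(w)=\max_{0\le s\le w}(w-s)F(s).
$$
The maximand is upper semicontinuous. Let $s(w)$ be its largest maximizer, and put $P(w)=F(s(w))$. Since $(w-s)F(s)$ has increasing differences, the functions $s$, $P$, and $\Phi$ are nondecreasing. For $w\ge\tilde w$,
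$$
(w-\tilde w)P(\tilde w)\le\Phi(w)-\Phi(\tilde w),\tag{1}
$$
$$
\Phi(\tilde w)-(\tilde w-s(w))P(w)\le(w-\tilde w)\big(P(w)-P(\tilde w)\big),\tag{2}
$$
$$
\Phi(\tilde w)\big(P(w)-P(\tilde w)\big)\le s(w)-s(\tilde w).\tag{3}
$$
Inequality (1) comes from trying the price $s(\tilde w)$ at $w$, and (2) rearranges it. Trying $s(w)$ at $\tilde w$ gives $(\tilde w-s(\tilde w))(P(w)-P(\tilde w))\le(s(w)-s(\tilde w))P(w)$, which implies (3).

The *tariff* of a menu is the least nondecreasing concave function on $[0,b]$ that lies weakly above all its contracts. A *lattice tariff* is any continuous piecewise linear function on $[0,b]$ whose vertices, including its endpoints, lie in $\mathbb Z^2$. The tariff of a discrete menu is a concave lattice tariff.

**Proposition 1 (Unit-by-unit pricing).** *If $M$ has tariff $T$, then*
$$
\pi^+(M)\le\int_0^b(v'-T')^+F(T')\,dx .
$$
*If $M$ is discrete, the same bound holds for $\pi^-(M)$ with $F^-$ in place of $F$. Moreover, $\Pi^c=\int_0^b\Phi(v'(x))\,dx$, and this value is attained.*

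*Proof.* Let $(q,t)$ be best for $\theta$. The line $x\mapsto t+\theta(x-q)$ lies above $M$, hence above $T$, and it touches $T$ at $q$. So $T'\ge\theta$ almost everywhere on $(0,q)$. Since $T(0)\ge0$,
$$
v(q)-t\le\int_0^q(v'-T')\,dx\le\int_0^b(v'-T')^+\mathbf 1\{\theta\le T'\}\,dx .
$$
Taking expectations gives the first bound.

In a finite menu, the best contract with the smallest quantity remains best for slightly higher types. For that contract, $T'>\theta$ on $(0,q)$. This gives the second bound.

The first bound implies $\Pi^c\le\int\Phi(v')$. For equality, offer the graph of $q\mapsto\int_0^qs(v'(x))\,dx$, and let each type supply every unit whose price covers his cost. $\square$

When we construct menus, it will be enough to deter the agent from overstating his cost.

**Proposition 2 (One-sided incentives).** *Let $(q_k,t_k)$, $k=0,\dots,n$, be integer contracts with strictly increasing quantities, starting at $(0,0)$. Suppose that $s_1\ge\dots\ge s_n$ and $t_k-t_{k-1}>s_k(q_k-q_{k-1})$ for all $k\ge1$. With $u_k=v(q_k)-t_k$,*
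$$
\Pi^-\ge\sum_{k=1}^nF(s_k)(u_k-u_{k-1}).
$$

*Proof.* Offer contract $k$ if and only if $u_k>u_j$ for all $j<k$. In particular, contract $0$ is offered.

For a type $\theta$, let $k$ be the largest index with $s_k\ge\theta$, or $0$ if there is none. His payoff increases strictly along contracts $0,\dots,k$. He therefore chooses either the last offered contract with index at most $k$, or a later offered contract. Both yield profit at least $u_k$. The expectation of $u_k$ is the stated sum. $\square$

## 4. Screening with Arbitrary Beliefs

We first bound the cost of moving a given price schedule onto the grid. We then construct a nearly optimal schedule for which that cost is small, and show that the resulting bound is sharp.

### 4.1 Rounding

Write $w_x=v(x)-v(x-1)$ for the value of unit $x\in\{1,\dots,b\}$. A *block schedule* consists of integers $0=a_0<\dots<a_K\le b$ and prices $H\ge s_1>\dots>s_K\ge0$ such that $w_x\ge s_j$ whenever $a_{j-1}<x\le a_j$. Its *value* is
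$$
\sum_{j=1}^K\ \sum_{a_{j-1}<x\le a_j}(w_x-s_j)F(s_j),
$$
and its *gaps* are $g_j=s_j-s_{j+1}$ for $j<K$.

For real $Q\ge1$, a *$Q$-approximant* of $s$ is a reduced fraction $p/r$ with $1\le r\le Q$ and $|rs-p|<1/Q$. One always exists (Lemma A1). For $j<K$, define
$$
h_j=\min\Big\{1,\ \min_r\Big(\frac3r+2g_jr\Big)\Big\},
$$
where $r$ ranges over the denominators of the approximants of $s_j$, for all $Q$. The idea is that moving the end of a block by fewer than $r$ units reduces the extra dollar to $3/r$.

**Proposition 3 (Rounding).** *For every block schedule, $\Pi^-$ is at least its value minus $1+\sum_{j<K}h_j$.*

*Proof.* Give each block a pair $(\tau_j,e_j)$. If $j=K$ or $h_j=1$, take $(0,1)$. Otherwise take $(r-1,3/r)$ for a minimizing $r$. Then $e_j+2g_j\tau_j\le h_j$ for $j<K$. For every real $\alpha$, there are integers $y\in[0,\tau_j]$ and $B$ such that
$$
0<B-(\alpha+s_jy)\le e_j.\tag{4}
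$$
This is immediate for the pair $(0,1)$, and is Lemma A1(iii) otherwise.

We build contracts successively from $(0,0)$. Suppose the current quantity $q$ satisfies $a_{i-1}\le q<a_i$. Choose $j\ge i$ to minimize $a_j+\tau_j$, and apply (4) with
$$
\alpha=s_i(a_j-q)+(s_i-s_j)\tau_j .
$$
The next contract has quantity $\hat q=a_j+y$ and pays $B$ dollars more. Assign the price $s_i$ to this step.

By the choice of $j$, we have $\hat q\le a_l+\tau_l$ for all $l\ge i$. In particular $\hat q\le a_K$. We continue until $a_K$ is reached. Since $\hat q\ge a_j$, the index ranges $\{i,\dots,j\}$ of different steps are disjoint.

There are two costs. First, the step pays more than its assigned price, by
$$
B-s_i(\hat q-q)=\big(B-\alpha-s_jy\big)+(s_i-s_j)(\tau_j-y).
$$
This excess is positive. For $i\le l<j$, the choice of $j$ implies $\tau_l\ge\tau_j$. The excess is therefore at most $e_j+\sum_{l=i}^{j-1}g_l\tau_l$. Over all steps, it totals at most $\sum_{j\le K}e_j+\sum_{j<K}g_j\tau_j$.

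Second, units from later blocks are assigned the higher price $s_i$. Within the step, these price increases add up to $\sum_{l:\,q<a_l<\hat q}g_l(\hat q-a_l)$. Over all steps, they total at most $\sum_{j<K}g_j\tau_j$. If the price of unit $x$ rises from $s\le w_x$ to $\hat s$, then
$$
(w_x-\hat s)F(\hat s)\ge(w_x-s)F(s)-(\hat s-s).
$$
Proposition 2 now gives the result. $\square$

A price is expensive to round only when it is close to a fraction with a small denominator. Well-separated prices cannot all be so close.

**Proposition 4 (Square-root accumulation).** *Let $d>0$, and let $J$ be a set of indices with $g_j\in(d,2d]$. Then $\sum_{j\in J}h_j\le32\sqrt{H|J|}$.*

*Proof.* The prices $s_j$, $j\in J$, are more than $d$ apart, and $|J|\le H/d$. We claim that for all $\eta>0$,
$$
\#\{j\in J:h_j>5\eta\}\le10H/\eta^2 .
$$
We may assume $\eta<1$. If $\eta<2d$, the claim follows from $|J|\le H/d$.

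Otherwise put $Q=\eta/(2d)\ge1$. If $s_j$ has a $Q$-approximant with $r\ge1/\eta$, then $h_j\le3\eta+4dQ=5\eta$. So each price being counted lies within $2d/(r\eta)$ of a fraction $p/r\in[0,H]$ with $r<1/\eta$. Each such neighborhood contains at most $1+4/(r\eta)\le5/(r\eta)$ of the prices. There are at most $2rH$ numerators for each $r$. Summing over $r<1/\eta$ proves the claim.

Consequently,
$$
\sum_{j\in J}h_j\le5\int_0^\infty\min\{|J|,\,10H/\eta^2\}\,d\eta=10\sqrt{10H|J|}.\qquad\square
$$

### 4.2 Pooling

Proposition 4 handles one size of gap at a time. We therefore need a schedule whose gaps are not spread over many sizes. Optimality of the prices provides one, without any regularity of $F$.

**Proposition 5 (Pooling).** *Let $n\ge1$ be real, and suppose $\Pi^c>2H$. There is a block schedule with value at least*
$$
\Pi^c-2H-(n+1+\log_2b)\,bH/n^3 .
$$
*Its gaps can be divided into at most $\log_2b$ exceptional gaps and at most $n$ ordinary gaps. For each $\zeta\in(0,1]$, at most $3n\zeta+2$ ordinary gaps have size at most $\zeta^8H/n$.*

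*Proof.* Write $\Phi_x=\Phi(w_x)$ and $P_x=P(w_x)$. Since $v'\le w_x$ on $(x,x+1)$, Proposition 1 gives $\Pi^c\le H+\sum_x\Phi_x$. Discard the units with $\Phi_x<H/b$. They form a terminal segment and contribute at most $H$. Some units remain because $\Pi^c>2H$.

Call the first unit of a block its *head*. Unit 1 is a head. After a head $a$, the next head is the first remaining unit $x>a$ for which
$$
(x-a)(w_a-w_x)(P_a-P_x)>bH/n^3\qquad\text{or}\qquad w_x<s(w_a).\tag{5}
$$
Price the block headed by $a$ at $s(w_a)$. Either condition in (5) forces $s(w_x)<s(w_a)$. Within a block, every unit is worth at least its price. So this is a block schedule. By (2), each block loses at most $bH/n^3$ relative to the sum of its $\Phi_x$.

Call the gap between successive heads $a$ and $x$ *ordinary* if the first condition in (5) holds, and *exceptional* otherwise.

**Exceptional gaps.** Here $w_a-w_x>\Phi_a/P_a$, so (1) gives $\Phi_x/\Phi_a+P_x/P_a\le1$. Hence $\Phi_xP_x\le\Phi_aP_a/4$. Over the remaining units, the product $\Phi_xP_x$ is nonincreasing and lies in $[H/b^2,H]$. There are thus at most $\log_2b$ exceptional gaps.

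**Ordinary gaps.** Let $\Delta w$ and $\Delta P$ be the decreases in $w$ and $P$ between successive heads. Take cube roots in (5), sum, and apply Hölder's inequality. Since block lengths total at most $b$, every set $J$ of ordinary gaps satisfies
$$
\Big(\frac{|J|}n\Big)^3\le\Big(\sum_J\frac{\Delta w}H\Big)\Big(\sum_J\Delta P\Big).\tag{6}
$$
Each factor on the right is at most one. So there are at most $n$ ordinary gaps, and the bound on the value follows.

Now consider the ordinary gaps of size at most $\zeta^8H/n$. We distinguish three sets of them.

1. If $\Phi_x\ge H\zeta^6$, then (3) gives $\Delta P\le\zeta^2/n$. For this set, (6) yields $(|J|/n)^3\le\zeta^2|J|/n$.
2. Over the gaps with $P_a\le\zeta^3$, we have $\sum\Delta P\le\zeta^3$.
3. Over the gaps with $\Phi_a<H\zeta^6$ and $P_x>\zeta^3$, inequality (1) gives $\sum\Delta w\le H\zeta^3$.

By (6), each set has at most $n\zeta$ members. At any other such gap, either $\Phi_x<H\zeta^6\le\Phi_a$ or $P_x\le\zeta^3<P_a$. Each of these crossings occurs at most once. $\square$

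### 4.3 The Worst Case

Our hard instance places a type at every fraction with a small denominator.

**Example 1.** Let $H\le\sqrt b$, let $R=\lceil64(b/H^2)^{1/5}\rceil$, and let $v(q)=H(q-q^2/(2b))$. Let $\Theta$ be the set of fractions in $(0,H]$ with denominator at most $R$. Draw a cost uniformly from $(0,H]$ and round it up to $\Theta$. Then $F(\theta)=\theta/H$ for $\theta\in\Theta$. $\square$

**Proposition 6 (Rational types).** *In Example 1, $\Pi^+\ge\Pi^c-2HR^2/b$. However, every lattice tariff $T$ satisfies*
$$
\int_0^b(v'-T')^+F^-(T')\,dx\le\Pi^c-c\,b^{1/5}H^{3/5}.\tag{7}
$$

*Proof.* For the first claim, start at the origin. At an integer quantity $x\le b-R$ with $\Phi(v'(x))>0$, the price $s(v'(x))$ is a type $p/r$. Add a contract with $r$ more units and $p$ more dollars, and repeat. The marginal prices are nonincreasing, so each type is willing to supply every block whose price covers his cost.

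By (2), a block loses at most $HR^2/b$ times the decrease in $P(v')$ across it. These decreases total at most one. When the construction stops, either $\Phi(v')$ vanishes from there on, or fewer than $R$ units remain and $v'\le HR/b$ on them. The total loss is at most $2HR^2/b$.

For (7), put $u(x)=v'(x)/2$ and $d=64/R^2\le1/64$. For $\theta\in\Theta\cup\{0\}$,
$$
(v'-\theta)F(\theta)=\frac{u^2-(\theta-u)^2}H .
$$
Consider $x\in[0,b/2]$, where $u\in[H/4,H/2]$. By Lemma A1(ii), outside a set of $x$ of measure at most $b/8$, the number $u(x)$ has an $R$-approximant with denominator at least $R/64$. That approximant is within $d$ of $u(x)$. Hence
$$
\Phi(v'(x))\ge(u^2-d^2)/H.\tag{8}
$$

Now take an edge of $T$ with horizontal length $A$ and slope $s$. Let $\theta$ be the largest type strictly below $s$, or $0$ if there is none. Then $F^-(s)=\theta/H$. If $|\theta-u|\ge2d$, we have
$$
(v'-s)^+F^-(s)\le(u^2-4d^2)/H,\tag{9}
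$$
where the right side is positive.

If instead $|\theta-u|<2d$, then $\theta\ge H/8$. Since $s$ and $\theta$ are distinct fractions, $s-\theta\ge1/(AR)$. So $(v'-s)\theta/H\le u^2/H-1/(8AR)$. Thus (9) also holds whenever $A\le A_0:=H/(32Rd^2)$.

On a longer edge, the set where $|\theta-u(x)|<2d$ has length at most $8db/H$. This is at most $A_0/8$, because $R^5\ge2^{30}b/H^2$. Over all edges, (9) therefore fails on a subset of $[0,b/2]$ of measure at most $b/8$.

Both (8) and (9) hold on a set of measure at least $b/4$. Everywhere else, the integrand in (7) is at most $\Phi(v')$. The shortfall is thus at least $3bd^2/(4H)$. Since $R\le65(b/H^2)^{1/5}$, this proves (7). $\square$

**Theorem 1 (Worst-case cost of discreteness).** *There are absolute constants $c,C,b_0>0$ such that, for all positive integers $b$ and $H$:*

*(i) For every $v$ satisfying Assumption 1 and every belief on $[0,H]$,*
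$$
\Pi^c-\Pi^+\le\Pi^c-\Pi^-\le C\big(H+b^{1/5}H^{3/5}\big).
$$

*(ii) Some such problem with finitely many types has $\Pi^c-\Pi^+\ge c\,(H+b^{1/5}H^{3/5})$.*

*(iii) If $b\ge b_0$ and $H\le\sqrt b$, some such problem with finitely many types has $\Pi^+-\Pi^-\ge c\,b^{1/5}H^{3/5}$.*

*Proof.* (i) We may assume $\Pi^c>2H$. Take the schedule of Proposition 5. For $k\in\mathbb Z$, let $J_k$ be the set of ordinary gaps in $(2^{-k-1}H/n,\,2^{-k}H/n]$.

The gaps total at most $H$, so $|J_k|\le2^{k+1}n$ for $k<0$. For $k\ge0$ with $n2^{-k/8}\ge1$, Proposition 5 gives $|J_k|\le5n2^{-k/8}$. It also shows that all later classes together contain at most five gaps. Hence $\sum_k\sqrt{|J_k|}\le C\sqrt n$.

Each exceptional gap has $h_j\le1$. Propositions 3 and 4 therefore give
$$
\Pi^c-\Pi^-\le2H+(n+1+\log_2b)\frac{bH}{n^3}+1+\log_2b+C\sqrt{Hn}.
$$
Choose $n=b^{2/5}H^{1/5}$. Then $bH/n^2=\sqrt{Hn}=b^{1/5}H^{3/5}$, and $1+\log_2b\le Cb^{1/5}\le Cn$.

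(ii) Suppose $H\le\sqrt b$. In Example 1, raise every type below $H$ by $1/\gamma$, where $\gamma>R$. For $s<H$, the new distribution function is at most the old $F^-(s)$. For $s\ge H$, the factor $(v'-s)^+$ vanishes. By Proposition 1, the new $\Pi^+$ is thus at most the right side of (7).

Raising every price by $1/\gamma$ shows that $\Pi^c$ falls by at most $b/\gamma$. For large $\gamma$, the loss is at least $c\,b^{1/5}H^{3/5}$.

Next, for any $H$, take $v(q)=H\min\{q,1/2\}$ and the single type $H/2$. Then $\Pi^c=H/4$ and $\Pi^+=0$. Since $H\ge b^{1/5}H^{3/5}$ exactly when $H\ge\sqrt b$, the two instances cover all cases.

(iii) In Example 1, Propositions 1 and 6 give $\Pi^+-\Pi^-\ge c\,b^{1/5}H^{3/5}-2HR^2/b$. The last term is at most $Cb^{-3/5}H^{1/5}$. $\square$

Part (i) restricts the principal's behavior without a common prior. Suppose she has a joint belief about the agent's type and strategy, with marginal $F$ on types, and is certain that he best responds to every menu. Call a discrete menu *justified* by this belief if it is a best reply to it. Every rationalizable menu is justified by some such belief. This includes the menus that survive Francetich and Schipper's $\Delta$-O procedure when it is applied to our game.

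**Corollary 1 (Rationalizable menus).** *Under the belief that justifies it, a menu earns at least $\Pi^c-C(H+b^{1/5}H^{3/5})$. Suppose also that $v(q)+\rho Hq^2/(2b)$ is concave for some $\rho>0$. Then the quantity $q$ chosen from the menu and an optimal continuous allocation $q^c$ satisfy*
$$
\mathbb E\big[(q-q^c(\theta))^2\big]\le\frac C\rho\big(b+b^{6/5}H^{-2/5}\big).
$$

*Proof.* The principal can guarantee $\Pi^-$, so her expected profit $U$ is at least $\Pi^-$.

Form the menu of all midpoints between a contract in her menu and a contract in the optimal continuous menu. For each type, the midpoint of his two choices is best in this new menu. Hence
$$
\Pi^c\ge\frac{U+\Pi^c}2+\frac{\rho H}{8b}\,\mathbb E\big[(q-q^c(\theta))^2\big].
$$
Both claims now follow from Theorem 1(i). $\square$

## 5. Screening with Smooth Beliefs

We now fix the economic environment and refine the grid. From here on, constants may depend on that environment.

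**Assumption 2.** We have $F(s)=G(s/H)$ and $v(q)=bH\,V(q/b)$, where $G$ and $V$ are fixed and satisfy the following.

1. $G$ is a distribution on $[0,1]$ with a positive, continuously differentiable density $f$.
2. The virtual cost $\varphi(u)=u+G(u)/f(u)$ has $\varphi'>0$ on $[0,1]$.
3. $V\in C^2[0,1]$, with $V(0)=0$, $0\le V'\le1$, and $V''<0$.

Since $\varphi(0)=0$ and $\varphi(1)>1$, we can define, for $y\in[0,1]$,
$$
z(y)=\varphi^{-1}(V'(y)),\qquad k(y)=-z'(y),\qquad \omega(y)=\tfrac12f(z(y))\,\varphi'(z(y)).
$$
The functions $k$ and $\omega$ are continuous and positive. The optimal marginal price at quantity $by$ is $Hz(y)$. Using the price $Hu\in[0,H]$ instead loses $H\ell(y,u)$ per unit, where
$$
\ell(y,u)=\int_{z(y)}^u\big(\varphi(\xi)-\varphi(z(y))\big)f(\xi)\,d\xi .
$$
The ratio $\ell(y,u)/(u-z(y))^2$ lies between two positive constants. It tends to $\omega(y)$, uniformly in $y$, as $u\to z(y)$. Set
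$$
I=\int_0^1\omega(y)k(y)^{4/3}\,dy,\qquad N=\frac bH,\qquad W=b^{2/3}H^{1/3}.
$$

Locally, the principal approximates a linear price schedule by steps drawn from a lattice. We now define this local problem. Let $\mathcal L$ be the space of lattices in $\mathbb R^2$ with covolume one, and let $\mu$ be its $SL_2(\mathbb R)$-invariant probability measure.

**Definition 1 (Local problem).** A step function $S$ on $[0,L]$ is *$\Lambda$-admissible* if every step, other than the first and the last, satisfies $(\text{length},\ \text{length}\times\text{value})\in\Lambda$. For $k>0$, let
$$
m_{L,k}(\Lambda)=\inf_{S\ \Lambda\text{-admissible}}\int_0^L(S(X)+kX)^2\,dX,\qquad \kappa=\lim_{L\to\infty}\frac1L\int_{\mathcal L}m_{L,1}\,d\mu .
$$

No economic primitive enters $\kappa$. To connect it with menus, rescale a lattice tariff $T$ to the step function $S(X)=N^{2/3}T'(N^{1/3}X)$ on $[0,W]$. Call such a function a *path*. The optimal price schedule rescales to $S^*(X)=Wz(X/W)$. Define
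$$
\mathcal E(S)=\frac1W\int_0^W\omega(X/W)\big(S(X)-S^*(X)\big)^2\,dX .
$$

**Proposition 7 (Best lattice approximation).** *The limit $\kappa$ exists, and $0<\kappa<\infty$. Under Assumption 2, the minimum of $\mathcal E$ over paths tends to $\kappa I$ as $N\to\infty$, uniformly in $H$.*

*Proof.* See Appendix B. $\square$

**Theorem 2 (Exact cost of discreteness).** *Under Assumption 2, $\Pi^+=\Pi^-$, and as $b/H\to\infty$,*
$$
\Pi^c-\Pi^\pm=\big(\kappa I+o(1)\big)\Big(\frac Hb\Big)^{1/3}.
$$
*For large $b/H$, every optimal discrete menu has between $c\,b^{2/3}H^{1/3}$ and $C\,b^{2/3}H^{1/3}$ contracts that are chosen with positive probability.*

*Proof.* Ties in a finite menu have probability zero. So a discrete menu with tariff $T$ earns
$$
\pi^+=\pi^-=-T(0)+\int_0^b(v'-T')F(T')\,dx .
$$
Replacing slopes above $H$ by $H$ preserves the lattice property and does not lower the integral.

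Conversely, take any lattice tariff with slopes in $[0,H]$. Sort its edges by decreasing slope, starting at the origin. This leaves $\int T'F(T')$ unchanged. By the rearrangement inequality, it does not lower $\int v'F(T')$. The result is the tariff of a discrete menu. After rescaling, we obtain
$$
N^{1/3}(\Pi^c-\Pi^\pm)=\min_{\text{paths }0\le S\le W}\ W\!\int_0^W\ell\big(X/W,\,S(X)/W\big)\,dX.\tag{10}
$$

Truncating a path to $[0,W]$ gives a path and does not raise $\mathcal E$. So we may minimize $\mathcal E$ over the same set. There the objective in (10) lies between $c\mathcal E$ and $C\mathcal E$. By Proposition 7, a minimizer of either objective has $\mathcal E=O(1)$.

Every step has length at least $N^{-1/3}$, and $S^*$ has bounded slope. Such a minimizer therefore satisfies
$$
\sup|S-S^*|\le C(WN^{1/3})^{1/2}=o(W),
$$
because $W\ge N^{2/3}$. At these minimizers, the ratio of the two objectives thus tends to one. Proposition 7 gives the asymptotic formula.

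For the count, take the tariff of an optimal menu with its slopes truncated at $H$. It is concave, and its path minimizes (10). Let $n$ be its number of distinct slopes. This differs by at most two from the number of contracts chosen with positive probability.

A step of length $\alpha$ contributes at least $c\alpha^3/W$ to $\mathcal E$. The lengths sum to $W$, so $\mathcal E\ge cW^2/n^2$. Hence $n\ge cW$.

On the other hand, at most $b/N^{1/3}=W$ edges span more than $N^{1/3}$ units. The other edges have at most $\sum_{A\le N^{1/3}}(AH+1)\le2W$ distinct slopes. Hence $n\le3W$. $\square$

**Example 2.** Let $H=1$ and $v(q)=q-q^2/(2b)$, with costs uniform on $[0,1]$. Then $\omega=1$ and $k=1/2$, so the loss is asymptotic to $2^{-4/3}\kappa\,b^{-1/3}$. Example 1 has the same valuation, and its beliefs converge to this one. Yet its guaranteed profit falls short of the continuous optimum by order $b^{1/5}$. $\square$

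## 6. Discussion and Conclusion

To compare grids, divide quantities by $b$ and money by $bH$. The quantity step becomes $\delta=1/b$, and the money step becomes $\varepsilon=1/(bH)$. Table 1 restates the results in these units. Apart from the term $\delta$, every rate depends on the grid only through the area $\delta\varepsilon$ of a cell.

| Object | Conditions | Size |
|---|---|---|
| Worst-case loss, under either tie-breaking rule | Assumption 1 | $\Theta\big(\delta+(\delta\varepsilon)^{2/5}\big)$ |
| Worst-case value of the convention | Assumption 1, $H\le\sqrt b$, $b$ large | $\Theta\big((\delta\varepsilon)^{2/5}\big)$ |
| Loss in a smooth problem | Assumption 2, $b/H\to\infty$ | $(\kappa I+o(1))(\delta\varepsilon)^{2/3}$ |
| Contracts used in a smooth problem | Assumption 2, $b/H\to\infty$ | $\Theta\big((\delta\varepsilon)^{-1/3}\big)$ |

*Table 1: The effect of the grid, in normalized units.*

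Francetich and Schipper observe that nonlinear costs can change the form of optimal discrete menus. They can also change the order of the loss.

**Example 3.** Let $b=16n^2$ for an integer $n$, and let $v(q)=q/2$. Type $i$ is uniform on $\{1,\dots,b\}$ and has cost $q/b+(q-i)^+$. These costs are convex. Marginal costs lie in $[0,2]$ and are weakly ordered by type. The continuous tariff $t=q/b$ earns at least $\mathbb E[i]/2-1$.

Any contract accepted by type $i$ has $t\ge(q-i)^+$. Its profit therefore falls short of $i/2$ by at least $(|q-i|+t)/4$. Since costs increase strictly, each transfer is chosen with at most one quantity. In a discrete menu, at most $2n^2=b/8$ types can thus have both $t<n$ and $|q-i|<n$. The loss from discreteness is at least $7n/32-1\ge\sqrt b/20-1$. $\square$

So the improvement on the general square-root bound depends on the cost structure. Convexity and weak single crossing do not suffice for it.

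Some questions remain open. We characterize $\kappa$ as a limit but have no closed form for it. Theorem 2 also takes the lowest cost to be zero and the highest types to be excluded. Other boundary conditions, and screening with several goods, require further analysis.

## Appendix A. Rational Approximation

The following facts are classical.

**Lemma A1.** *Let $Q\ge1$.*

*(i) Every $s\in[0,H]$ has a $Q$-approximant, and all its $Q$-approximants lie in $[0,H]$.*

*(ii) For $R>0$, the set of $s\in[0,H]$ that have a $Q$-approximant with denominator below $R$ has measure at most $4HR/Q$.*

*(iii) Let $p/r$ be a $Q$-approximant of $s$, and let $\alpha\in\mathbb R$. Any $r$ consecutive integers include a $y$ such that $0<B-(\alpha+sy)<3/r$ for some integer $B$.*

*Proof.* Existence in (i) is Dirichlet's approximation theorem, and $|rs-p|<1$ forces $0\le p\le rH$.

For (ii), each denominator $r$ contributes at most $rH+1$ intervals of length $2/(rQ)$.

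For (iii), absorb the first integer into $\alpha$, so that $y\in\{0,\dots,r-1\}$. Since $p/r$ is reduced, the numbers $B-\alpha-py/r$ cover $-\alpha+\mathbb Z/r$. Choose one in $(1/r,2/r]$. Replacing $p/r$ by $s$ changes it by less than $1/r$, because $|s-p/r|<1/r^2$. $\square$

## Appendix B. Best Lattice Approximation

This appendix proves Proposition 7.

### B.1 The Local Problem

**Lemma B1.** *The infimum defining $m_{L,k}(\Lambda)$ is attained, lies in $(0,k^2L^3/12]$, and is continuous in $(k,\Lambda)$. With $\kappa(L)=L^{-1}\int m_{L,1}\,d\mu$,*
$$
\frac1L\int m_{L,k}\,d\mu=k^{4/3}\kappa(k^{1/3}L),\qquad \lim_{L\to\infty}\kappa(L)=\sup_L\kappa(L)\in(0,\infty].
$$

*Proof.* A single step gives the upper bound. Let $k_n\to k$ and $\Lambda_n=g_n\Lambda$, where $g_n$ tends to the identity.

Given a $\Lambda$-admissible function, apply $g_n$ to the vectors of its interior steps, and let the last step absorb the change in total length. For large $n$ the result is $\Lambda_n$-admissible, and its error converges to the original error. This proves upper semicontinuity.

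Conversely, let $S_n$ be $\Lambda_n$-admissible with bounded error. The vectors $(\alpha,\beta)$ of its interior steps have $\sum\alpha\le L$, and both $\sum|\beta|$ and $\sum\beta^2/\alpha$ are bounded. Nonzero vectors of $\Lambda_n$ have lengths bounded away from zero, so the number of steps is bounded.

Along a subsequence, the interior vectors are therefore the images under $g_n$ of a fixed list of nonzero vectors of $\Lambda$. The bound on $\sum\beta^2/\alpha$ forces these vectors to have positive first coordinates. Along a further subsequence, each end step either shrinks to a point or converges in both length and value. Thus $S_n$ converges almost everywhere to a $\Lambda$-admissible function. Fatou's lemma gives lower semicontinuity and attainment. The minimum is positive, since no step function equals $-kX$.

The substitution $X=k^{-1/3}\tilde X$, $S=k^{2/3}\tilde S$ gives $m_{L,k}(\Lambda)=k\,m_{k^{1/3}L,1}(g\Lambda)$, where $g=\operatorname{diag}(k^{1/3},k^{-1/3})$. The scaling identity follows from invariance of $\mu$.

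Finally, restricting to subintervals gives
$$
m_{L+L',1}(\Lambda)\ge m_{L,1}(\Lambda)+m_{L',1}(g_L\Lambda),\qquad g_L(\alpha,\beta)=(\alpha,\beta+L\alpha).
$$
So $L\kappa(L)$ is positive and superadditive, and $\kappa(L)$ converges to its supremum. $\square$

### B.2 The Lower Bound

Define
$$
\Lambda_{N,s}=\big\{\big(N^{-1/3}A,\ N^{1/3}(B-sA)\big):A,B\in\mathbb Z\big\}.
$$
We use the equidistribution of arcs of long closed horocycles (Strömbergsson, 2004; Sarnak, 1981, for a full period). It states that, for every bounded continuous $\psi$ on $\mathcal L$ and every fixed interval $J\subseteq[0,1]$,
$$
\int_J\psi(\Lambda_{N,s})\,ds\longrightarrow|J|\int\psi\,d\mu\qquad\text{as }N\to\infty.
$$

The left side is Lipschitz in the endpoints of $J$, so the convergence is uniform in $J$. Also, $\Lambda_{N,s}$ has period one in $s$. For a fixed nondegenerate $J$, the average over $HJ$ therefore converges to $\int\psi\,d\mu$ uniformly in $H$. Since $z$ is a $C^1$ diffeomorphism onto its image, the pair $(y,\Lambda_{N,Hz(y)})$, with $y$ uniform on $[0,1]$, converges in distribution to the product of Lebesgue measure and $\mu$.

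Write $\Gamma_X=\Lambda_{N,Hz(X/W)}$. For bounded continuous $\Psi$, we have shown that
$$
\frac1W\int_0^W\Psi(X/W,\Gamma_X)\,dX\longrightarrow\int_0^1\!\!\int\Psi(y,\Lambda)\,d\mu\,dy.\tag{11}
$$

Call a step *feasible* if it is the rescaling of an integer edge. For any $X$, the feasible steps are exactly those with length $\alpha>0$ and value $S^*(X)+\beta/\alpha$ for some $(\alpha,\beta)\in\Gamma_X$. A path is any succession of feasible steps from $0$ to $W$.

Fix $L$. For any path $S$ and any $X\le W-L$, the function $\xi\mapsto S(X+\xi)-S^*(X)$ is $\Gamma_X$-admissible on $[0,L]$. Uniform continuity of $k$ gives
$$
S^*(X+\xi)=S^*(X)-k(X/W)\,\xi+o(1),\tag{12}
$$
uniformly in $X$ and in bounded $\xi$. By the triangle inequality in $L^2$, the weighted squared error of $S$ on $[X,X+L]$ is at least
$$
\omega(X/W)\,m_{L,k(X/W)}(\Gamma_X)-o(1).
$$
Integrate over $X$ and divide by $LW$. By (11) and Lemma B1,
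$$
\liminf\min\mathcal E\ge\int_0^1\omega\,k^{4/3}\kappa(k^{1/3}L)\,dy .
$$
Letting $L\to\infty$ and using Fatou's lemma gives $\liminf\min\mathcal E\ge\kappa I$.

### B.3 The Upper Bound

We join local minimizers into one path, using a greedy rule wherever they cannot be joined cheaply. Throughout, $N$ is large and $\bar k=\max\{1,\max k\}$.

**Greedy steps.** Let $e(X)$ be the minimum of
$$
\max\{|\sigma-S^*(X)|,\ 2\bar k\alpha\}
$$
over feasible steps with length $\alpha$ and value $\sigma$. The function $e$ is $\bar k$-Lipschitz. A *greedy step* from $X$ is a minimizing step placed at $X$. At each $X'\in[0,W]$ that it covers, $e(X')\ge e(X)/2$. Therefore
$$
|\sigma-S^*(X')|\le3e(X'),\qquad \alpha\le e(X')/\bar k.\tag{13}
$$

For $\zeta\ge1$, take a $Q$-approximant $p/r$ of $Hz(X/W)$ with $Q=\zeta N^{1/3}/(2\bar k)$. The edge $(r,p)$ gives a step with $2\bar k\alpha\le\zeta$ and $|\sigma-S^*(X)|<2\bar kN^{1/3}/(r\zeta)$. So $e(X)>\zeta$ requires $r<2\bar kN^{1/3}/\zeta^2$.

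Since $r\ge1$, it follows that $e\le CN^{1/6}$. For $X$ uniform on $[0,W]$, the density of $Hz(X/W)$ is at most $C/H$. Lemma A1(ii) then shows that $e>\zeta$ on a fraction at most $C/\zeta^3$ of $[0,W]$. Integrating this tail bound gives, for every measurable $E\subseteq[0,W]$,
$$
\frac1W\int_Ee^2\,dX\le C\Big(\frac{|E|}W\Big)^{1/3}.\tag{14}
$$

To finish a path exactly at $W$, stop the greedy rule at its last endpoint not exceeding $W-N^{1/6}$. The remaining length $\alpha$ lies between $N^{1/6}$ and $CN^{1/6}$. Feasible values for a step of that length are spaced $N^{1/3}/\alpha\le N^{1/6}$ apart. One such step thus completes the path, with integrated squared error $O(N^{1/2})=o(W)$.

By (13) and (14), the purely greedy path has $\mathcal E=O(1)$. Together with the lower bound, this proves $\kappa<\infty$.

**Good points.** Fix $0<\eta<1/(2\bar k)$ and $L\ge1$. Below, $C$ depends on neither, and $C_\eta$ does not depend on $L$.

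Call $X$ *good* if $Hz(X/W)$ has an $(\eta N^{1/3})$-approximant with denominator at least $\eta^2N^{1/3}$. By Lemma A1(ii), all but a fraction $C\eta$ of points are good. At a good point, this approximant shows that $e(X)\le\eta^{-3}$. Lemma A1(iii) also shows that, for all $d>0$ and $\beta_0\in\mathbb R$, there is $(\alpha,\beta)\in\Gamma_X$ with
$$
d\le\alpha\le d+\eta,\qquad|\beta-\beta_0|\le3\eta^{-2}.\tag{15}
$$

**Inserting local minimizers.** Draw $X_0$ uniformly from $[0,L+2)$. Place markers at the points $X_i=X_0+i(L+2)$ that lie in $[1,\,W-N^{1/6}-L-2]$. Build the path greedily from left to right, except at good markers.

At a good marker $X_i$, stop at the last endpoint $Y\le X_i-1$. The next greedy step would cover $X_i-1$, so (13) gives $1\le X_i-Y\le\eta^{-3}+2$.

Put $k_i=k(X_i/W)$ and $m_i=m_{L,k_i}(\Gamma_{X_i})$, and take a minimizer for $m_i$. It has at least two steps, since splitting a single step lowers the error. Let its first and last steps have lengths $\alpha_0$ and $\alpha_1$. Their values are unconstrained. So the first has value $-k_i\alpha_0/2$, and the two contribute $k_i^2\alpha_0^3/12$ and $k_i^2\alpha_1^3/12$ to $m_i$. In particular, $\alpha_0,\alpha_1\le Cm_i^{1/3}$.

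Apply (15) with $d=X_i+\alpha_0-Y$ and $\beta_0=-d\,k_i\alpha_0/2$. Place the resulting step at $Y$. It ends in $[X_i+\alpha_0,\,X_i+\alpha_0+\eta]$. Since $d\ge1+\alpha_0$,
$$
\Big|\frac\beta\alpha+\frac{k_i\alpha_0}2\Big|\le\frac{3\eta^{-2}+\eta\bar k\alpha_0/2}d\le C_\eta .
$$
By (12), its integrated squared error is at most $k_i^2\alpha_0^3/12+C_\eta(1+\alpha_0^2)$.

Next append the interior steps of the minimizer, with $S^*(X_i)$ added to their values. They are feasible and displaced by at most $\eta$. By (12), their pointwise errors rise by at most $2\bar k\eta$ for large $N$. Then resume the greedy rule. The insertion ends before $X_i+L+\eta<X_{i+1}-1$, so it does not interfere with the next one.

We have $(x+2\bar k\eta)^2\le(1+\eta)x^2+C\eta$, and a term $C_\eta m_i^{2/3}$ is at most $\eta m_i$ plus a constant depending on $\eta$. The integrated squared error of the insertion is therefore at most
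$$
(1+2\eta)m_i+C\eta L+C_\eta.\tag{16}
$$
The insertion covers all of $[X_i,X_{i+1}]$ except a length of at most $2+\alpha_1\le\eta m_i+C_\eta$. On the insertion, the weight equals $\omega(X_i/W)+o(1)$.

**Averaging.** For a nonnegative function $\chi$, we have $\mathbb E\sum_i\chi(X_i)\le(L+2)^{-1}\int_0^W\chi$. By (11) and Lemma B1,
$$
\limsup\frac1W\,\mathbb E\sum_i\omega(X_i/W)\,m_i\le\kappa I .
$$
Since $\omega$ is bounded away from zero, also $\limsup W^{-1}\mathbb E\sum_im_i\le C$.

Greedy steps occur only after markers that are not good, in the remainders left by insertions, and near the two ends. Their expected share of $[0,W]$ is thus at most $C\eta+C_\eta/L+o(1)$. Combining (13), (14), (16), and Jensen's inequality gives
$$
\limsup\min\mathcal E\le(1+2\eta)\kappa I+C\eta+\frac{C_\eta}L+C\Big(\eta+\frac{C_\eta}L\Big)^{1/3}.
$$
Let $L\to\infty$ and then $\eta\to0$. All estimates are uniform in $H$, so this completes the proof of Proposition 7. $\square$
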